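# How often must the indices be refreshed in the multi-armed bandit problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many bandit policies attach an index to each arm and play the arm with the largest one. In the β-UCB policy of Audibert, Munos and Szepesvári, the index of an arm moves only when that arm is played. To obtain a logarithmic expected regret without knowing the horizon, these authors either recompute all the indices in every round or restart on epochs of length $2^{2^j}$. We ask how sparse the times $t_1<t_2<\cdots$ at which all the indices are recomputed can be, the indices being otherwise arbitrary, and we give the exact answer. With three or more arms it depends on $\gamma=\limsup \log t_{j+1}/\log t_j$. Logarithmic regret is possible if and only if $\gamma<\infty$, and the asymptotically optimal regret is possible if and only if $\gamma\le2$. Thus the times $2^{2^j}$ lie exactly on the boundary. For $\gamma>2$ we determine the factor by which the regret must increase, which grows like $\sqrt{\gamma/2}$. With two arms, the optimal regret is possible if $\log t_{j+1}=o(t_j)$, and otherwise logarithmic regret is impossible.

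## 1 Introduction and notations

A *problem* $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ distributions on $[0,1]$. The $s$-th play of arm $k$ yields a reward $X_{k,s}$ of law $\nu_k$, and all the rewards are independent. We write $\mu_k$ and $\sigma_k^2$ for the mean and variance of $\nu_k$, and $\overline X_{k,s}$ for the average of the first $s$ rewards of arm $k$. Let $\mu^*\triangleq\max_k\mu_k$ and $\Delta_k\triangleq\mu^*-\mu_k$. Several arms may be optimal, and $k^*$ denotes one of them. If $T_k(n)$ counts the plays of arm $k$ in the first $n$ rounds, the *expected regret* is

$$\overline R_n\triangleq\sum_{k=1}^K\Delta_k\,\mathbb E[T_k(n)].$$

For $0\le\lambda<1$ and $m<1$, let $f_{\lambda,m}(x)\triangleq1-\lambda+\lambda\frac{1-x}{1-m}$, and define

$$D_k\triangleq\sup_{0\le\lambda<1}\mathbb E\log f_{\lambda,\mu^*}(X_{k,1}),\qquad C(\nu)\triangleq\sum_{k:\Delta_k>0}\frac{\Delta_k}{D_k},$$

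with $D_k\triangleq+\infty$ when $\mu^*=1$. The number $D_k$ is the infimum of the Kullback–Leibler divergences from $\nu_k$ to the laws on $[0,1]$ with mean above $\mu^*$ [5].

A policy is *consistent* if $\overline R_n=o(n^a)$ for all $a>0$ on every problem. Such a policy satisfies $\liminf\overline R_n/\log n\ge C(\nu)$ [8, 3]. A policy is *asymptotically optimal* if $\overline R_n/\log n\to C(\nu)$ on every problem.

The β-UCB policy of [1] changes only one index per round, that of the arm just played. It can therefore be run with a priority queue, and an idle arm needs no information at all. Its logarithmic bound in expectation, however, requires β to depend on the horizon. Section 3.1 of [1] offers two remedies: restart on epochs of length $2^{2^j}$, or take $\beta=1/t$ at time $t$. Both modify the indices of idle arms. We want to know how often this has to be done.

A *schedule* is a deterministic sequence of integers $0=t_0<t_1<t_2<\cdots$. *Epoch* $j$ consists of the rounds $t_j+1,\dots,t_{j+1}$. Let $H_j$ contain all the plays and rewards of the first $t_j$ rounds, together with a random seed independent of the rewards.

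**Definition 1** *A policy is* refreshed on the schedule $(t_j)$ *if it always plays the arm with the largest index, ties going to the smallest label, and the indices have the following form. During epoch $j$, the index of arm $k$ is a measurable function, with values in $[-\infty,+\infty]$, of $j$, $k$, $H_j$ and the sequence of rewards produced by arm $k$ since time $t_j$.*

At a refresh, then, all information may be shared and the index functions may be redesigned. Between refreshes an arm sees only its own rewards. We measure the sparsity of the schedule by

$$\gamma\triangleq\limsup_{j\to\infty}\frac{\log t_{j+1}}{\log t_j}.$$

The closest earlier work is that of Gore and Kalyanakrishnan [4], who treat indices that are never refreshed. They show that such indices cannot give polylogarithmic regret on both two-armed and three-armed problems. At the other extreme, a refresh in every round allows any policy, including asymptotically optimal ones [5].

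Two special cases of Definition 1 have been studied between these extremes. Restarting a policy such as β-UCB on doubly exponential epochs preserves its logarithmic bound up to a constant factor [1, 2]. Batched policies ignore the rewards of the current epoch, and Jin et al. [6] show that without knowledge of the horizon they cannot be asymptotically optimal with $O(\log\log n)$ batches.

We determine the best possible regret factor for every schedule and every $K$. The results are asymptotic for each fixed problem. Refresh times that are random or depend on the data are not considered.

## 2 The leader-clock policy

### 2.1 The algorithm

The evidence that the mean of arm $k$ is smaller than $m$ is measured by

$$Z_{k,s}(m)\triangleq\log\int_0^1\prod_{i=1}^sf_{\lambda,m}(X_{k,i})\,d\lambda .$$

This is the logarithm of the usual mixture martingale for a bounded mean (see e.g. [9]). Let

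$$Z_k^*\triangleq\sup\{Z_{k,s}(m):s\ge0,\ m\le\mu_k,\ m<1\}$$

be the largest amount of misleading evidence that arm $k$ ever produces. The following facts are standard.

**Lemma 1** *(a) For any arm $k$ and any $z\geq 0$, we have $\mathbb P(Z_k^*\ge z)\le e^{-z}$.*

*(b) If $\Delta_k>0$ and $0<d<D_k$, there are $m_0<\mu^*$ and an integrable random variable $\xi\ge0$ such that $Z_{k,s}(m)\ge sd-\xi$ for all $s\ge0$ and all $m\in[m_0,1)$.*

*(c) We have $C(\nu)\le2\sum_{k:\Delta_k>0}(1+\sigma_k^2/\Delta_k)$.*

**Proof** See Section A.1.

The obvious way to use a schedule is to take the confidence level $1/t_{j+1}$ throughout epoch $j$. This explores too early and multiplies the regret bound by γ. We let a leading arm keep the time instead: its index falls by one with each play, and the other arms wait at suitable places along its path. Testing the other arms against a leader goes back to [8, 5].

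The difficulty is that an arm which proves better than the leader must take over. This stops the clock and may lock out a still better arm. But if all the arms had been tested at level $1/t_j$ before the refresh, a lock-out requires two independent errors. Its probability is about $t_j^{-2}$, which is small enough for an epoch of length $t_j^2$.

For a longer epoch, ending at $t_j^g$, we test at level $t_j^{-x}$ before the refresh, for some $x>1$. A takeover can then be postponed until time $t_j^x$, and only at that time must the tests be tightened to level $t_j^{-(g-x)}$. As in the ski-rental problem [7], it is best to draw $x$ at random. Define

$$\Gamma(\rho)\triangleq\frac{2\,(1+e^{-2/\rho})}{e^{-2/\rho}-1+2/\rho},\qquad\rho\ge1. \tag{1}$$

The numerator increases with ρ, while the denominator is positive and decreases. Hence Γ is continuous and increasing, with $\Gamma(1)=2$ and $\Gamma(\rho)\sim2\rho^2$ as $\rho\to\infty$.

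**Lemma 2** *Let $\rho\ge1$ and $g=\Gamma(\rho)$. Define $b\in[1,g/2]$ by $g-2b=(g-2)e^{-2/\rho}$, and let*

$$c(x,u)\triangleq\begin{cases}x&\text{if }u<x,\\ g-x&\text{if }u\ge x.\end{cases}$$

*(a) There is a random variable $\theta\in[1,b]$ such that $\mathbb E\theta=\rho$ and $\mathbb E\max\{u,c(\theta,u)\}\le\rho u$ for all $u\ge1$.*

*(b) If $\rho>1$, there is a random variable $V\in[1,b]$ such that $\mathbb EV=b/\rho$ and $\mathbb E\,c(x,V)\ge b$ for all $x>1$.*

**Proof** See Section A.2.

Part (a) is used by the policy, and part (b) will show that it cannot be improved.

Fix $\rho\ge1$ with $\gamma\le g=\Gamma(\rho)$. Since a policy may ignore refreshes, we can assume that $t_1\ge3$ and $t_{j+1}\ge2t_j$. Indeed, after keeping a time $t$, keep the first one that is at least $2t$. Its predecessor is smaller than $2t$, so γ does not increase.

Let $\theta_1,\theta_2,\dots$ be independent copies of θ drawn from the seed. For $j\ge1$ put

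$$\ell_j\triangleq\log t_j,\qquad h_j\triangleq\lceil\ell_j^2\rceil,\qquad\epsilon_j\triangleq\ell_j^{-1/4},\qquad y_j\triangleq(\theta_j\ell_j)\wedge\ell_{j+1},\qquad w_j\triangleq\lfloor e^{y_j}\rfloor+1 .$$

For an integer $v\in(t_j,t_{j+1}]$, the evidence required at date $v$ is

$$z(v)\triangleq\sqrt{\ell_j}+\max\Big\{\log v,\ \ y_j,\ \ (\ell_{j+1}-y_j)\mathbb I_{\{v\ge w_j\}},\ \ y_{j+1}\mathbb I_{\{v>t_{j+1}/2\}}\Big\}. \tag{2}$$

> **Leader-clock policy:** Play arm 1 during epoch 0. Epoch $j\ge1$ is *cautious* if some arm was a challenger (see below) during epoch $j-1$, and *regular* otherwise. Let $s$ denote the total number of plays of arm $k$ so far.
>
> In a cautious epoch, the index of arm $k$ is $+\infty$ if $s<h_j$, and $\overline X_{k,s}$ otherwise.
>
> In a regular epoch, the *leader* is the arm played most often in epoch $j-1$. Let $m_j$ be its empirical mean at time $t_j$, minus $\epsilon_j$. The index of an arm is minus its *date*, defined as follows.
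>
> - The leader has date $t_j+r+1$ when it has been played $r$ times in the epoch.
> - Any other arm $k$ with $s<h_j$ is *under test*. Its date is $v-3/4$, where $v$ is the least integer in $(t_j,t_{j+1}]$ with $Z_{k,s}(m_j)<z(v)$, and is $+\infty$ if there is no such integer.
> - Any other arm $k$ with $s\ge h_j$ and $\overline X_{k,s}>m_j+3\epsilon_j$ is a *challenger*. Its date is $w_j-(1+\overline X_{k,s})/4$.
> - The remaining arms have date $+\infty$.

This policy is refreshed on the schedule. For $\rho=1$ it is deterministic.

### 2.2 Properties of the leader-clock policy

**Theorem 1** *Let $\rho\geq 1$ and $\gamma\le\Gamma(\rho)$. On every problem, the leader-clock policy satisfies $\limsup_n\mathbb E[T_k(n)]/\log n\le\rho/D_k$ for each non-optimal arm $k$. Consequently,*

$$\limsup_{n\to\infty}\frac{\overline R_n}{\log n}\le\rho\,C(\nu)\le2\rho\sum_{k:\Delta_k>0}\Big(1+\frac{\sigma_k^2}{\Delta_k}\Big).$$

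**Proof** See Section A.3.

In particular, the schedule $t_j=2^{2^j}$ gives asymptotic optimality, and with it a variance-dependent bound of the form found in [1].

## 3 Bounds for arbitrary indices

### 3.1 Three or more arms

Define

$$\rho^*(\gamma)\triangleq\begin{cases}1&\text{if }\gamma\le2,\\ \Gamma^{-1}(\gamma)&\text{if }2<\gamma<\infty,\\ +\infty&\text{if }\gamma=\infty.\end{cases}$$

Let $\nu^0$ be the problem in which arm $K$ always pays $1/2$ and the other arms always pay $0$.

**Theorem 2** *Let $K\ge3$. On the problem $\nu^0$, every consistent policy refreshed on the schedule satisfies*

$$\limsup_{n\to\infty}\frac{\overline R_n}{\log n}\ge\rho^*(\gamma)\,C(\nu^0).$$

**Proof** See Section B.2.

Theorems 1 and 2 match, which answers the question for $K\ge3$.

**Corollary 1** *Let $K\ge3$ and $\rho<\infty$. Some policy refreshed on the schedule has $\limsup\overline R_n/\log n\le\rho\,C(\nu)$ on every problem if and only if $\rho\ge\rho^*(\gamma)$. Logarithmic regret on every problem is possible if and only if $\gamma<\infty$. Asymptotic optimality is possible if and only if $\gamma\le2$.*

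The least number of refreshes in $n$ rounds compatible with asymptotic optimality is therefore $(1+o(1))\log_2\log n$. A factor 2 in the regret allows γ to be as large as $\Gamma(2)=2e+2\approx7.44$. For large γ the best factor is asymptotic to $\sqrt{\gamma/2}$, against γ for the obvious method.

### 3.2 Two arms

With two arms there is no third arm to lock out. What limits the length of an epoch is then the exponentially small probability that the leader itself has been misjudged.

**Theorem 3** *Let $K=2$. If $\log t_{j+1}=o(t_j)$, some policy refreshed on the schedule is asymptotically optimal. Otherwise, every policy refreshed on the schedule has $\limsup\overline R_n/\log n=\infty$ on some problem.*

**Proof** See Section B.3.

The schedule $t_{j+1}=\lceil\exp\sqrt{t_j}\,\rceil$ meets the condition. So with two arms, $\log^*n+O(1)$ refreshes are necessary and sufficient, where $\log^*n$ is the number of logarithms needed to bring $n$ below 1.

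## A Proofs of the results of Section 2

We use Ville's inequality: a nonnegative supermartingale started at 1 has supremum at least $e^z$ with probability at most $e^{-z}$. We also use the maximal form of Hoeffding's inequality,

$$\mathbb P\big(\exists s\ge h:\ |\overline X_{k,s}-\mu_k|>\epsilon\big)\le2e^{-2h\epsilon^2}. \tag{3}$$

### A.1 Proof of Lemma 1

(a) The function $Z_{k,s}$ is nondecreasing in $m$. If $\mu_k<1$, then $\exp Z_{k,s}(\mu_k)$ is a martingale started at 1, and Ville's inequality applies. If $\mu_k=1$, then $Z_k^*=0$.

(b) There are $\lambda_0\in(0,1)$ and $m_0<\mu^*$ with $\mathbb E\log f_{\lambda_0,m_0}(X_{k,1})>d$. This follows from continuity when $\mu^*<1$, and from monotone convergence as $m\uparrow1$ when $\mu^*=1$. For a small compact interval $I\subset(0,1)$ around $\lambda_0$, the bounded function

$$\varphi(x)=|I|^{-1}\int_I\log f_{\lambda,m_0}(x)\,d\lambda$$

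still satisfies $\mathbb E\varphi(X_{k,1})>d$. By Jensen's inequality, $Z_{k,s}(m_0)\ge\log|I|+\sum_{i\le s}\varphi(X_{k,i})$. So we may take

$$\xi=-\log|I|+\sup_{s\ge0}\sum_{i\le s}\big(d-\varphi(X_{k,i})\big).$$

This is integrable, because the random walk has bounded increments and negative drift.

(c) We may assume $\mu^*<1$. For $0<\tau<1$, the value $\lambda=\tau(1-\mu^*)/(1-\tau\Delta_k)$ lies in $[0,1)$ and gives

$$f_{\lambda,\mu^*}(x)=\frac{1+\tau(\mu_k-x)}{1-\tau\Delta_k}.$$

Since $\log(1+w)\ge w-\frac{w^2}{2(1-\tau)}$ for $w\ge-\tau$, we get $D_k\ge\tau\Delta_k-\frac{\tau^2\sigma_k^2}{2(1-\tau)}$. Letting $\tau\uparrow\Delta_k/(\Delta_k+\sigma_k^2)$ yields $D_k\ge\Delta_k^2/(2\Delta_k+2\sigma_k^2)$. ∎

### A.2 Proof of Lemma 2

For $\rho=1$ we have $g=2$ and $b=1$, and $\theta=1$ works. Let $\rho>1$, so that $1<b<g/2$. The definition of $b$ and (1) give

$$\int_1^b\frac{dx}{g-2x}=\frac1\rho\qquad\text{and}\qquad b+1=\frac g\rho. \tag{4}$$

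(a) Give θ the density $\rho/(g-2x)$ on $[1,b]$. Then $\mathbb E[g-2\theta]=\rho(b-1)=g-2\rho$, so $\mathbb E\theta=\rho$. For $u\le b$ we have $c(\theta,u)\ge u$ and

$$\mathbb E\,c(\theta,u)=\mathbb E\theta+\mathbb E\big[(g-2\theta)\mathbb I_{\{\theta\le u\}}\big]=\rho u .$$

For $u>b$ we have $c(\theta,u)=c(\theta,b)\ge b$. Hence $\max\{u,c(\theta,u)\}\le(u/b)\,c(\theta,b)$, and the last expression has mean $\rho u$.

(b) For $1<x\le b$ let

$$\mathbb P(V\ge x)=\frac{b-x}{g-2x}=\frac12\Big(1-\frac{g-2b}{g-2x}\Big),$$

and put the remaining mass at 1. Then $\mathbb E\,c(x,V)=x+(g-2x)\mathbb P(V\ge x)$, which equals $b$ for $1<x\le b$ and equals $x$ for $x>b$. By (4),

$$\mathbb EV=1+\frac{b-1}2-\frac{g-2b}{2\rho}=\frac b\rho .\qquad∎$$

### A.3 Proof of Theorem 1

**The required evidence.** Since $\ell_j\le y_j\le\ell_{j+1}$, the function $z$ is nondecreasing, both within and across epochs. Let $n$ belong to epoch $j$.

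If $n>t_{j+1}/2$, then $z(n)=\sqrt{\ell_j}+y_{j+1}\le\sqrt{\ell_j}+\theta_{j+1}\log(2n)$.

Otherwise put $u=\log n/\ell_j$. The inequality $n\ge w_j$ implies $y_j=\theta_j\ell_j$ and $\theta_j<u$. Using $\ell_{j+1}\le(g+o(1))\ell_j$ and $\theta_j\le c(\theta_j,u)$, we obtain

$$z(n)\le\ell_j\big(\max\{u,c(\theta_j,u)\}+o(1)\big),$$

where the $o(1)$ is deterministic. In both cases, Lemma 2(a) gives

$$\mathbb E\,z(n)\le(\rho+o(1))\log n. \tag{5}$$

**Consequences of the dates.** In a regular epoch, the leader's date never exceeds the number of the current round. Comparing dates gives three properties.

- (P1) If an arm under test is played in round $n$, its evidence $Z_{k,s}(m_j)$ is less than $z(n)$.
- (P2) If the leader is played with date $v$, every arm under test has evidence at least $z(v)$. If moreover $v\ge w_j$, there is no challenger.
- (P3) If a challenger is played, it has the largest empirical mean among the challengers. Moreover $w_j\le t_{j+1}$, and every arm under test has evidence at least $z(w_j)\ge\sqrt{\ell_j}+\ell_{j+1}-y_j$.

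**The good events.** Fix a problem. Finitely many epochs contribute only a constant to $\mathbb E[T_k(n)]$, so we take $j$ large throughout. In particular, distinct means differ by more than $4\epsilon_{j-2}$. Let

$$\mathcal G_j\triangleq\big\{|\overline X_{k,s}-\mu_k|\le\epsilon_j\text{ for all }k\text{ and all }s\ge h_j\big\}.$$

By (3), $\mathbb P(\mathcal G_j^c)\le2K\exp(-2\ell_j^{3/2})$.

On $\mathcal G_j$, if epoch $j$ is cautious, a non-optimal arm is played only while it has fewer than $h_j$ plays. If the epoch is regular, its leader $\hat k$ has at least $t_j/(2K)\ge h_j$ plays at time $t_j$. So on $\mathcal G_j$,

$$\mu_{\hat k}-2\epsilon_j\le m_j\le\mu_{\hat k},$$

and an arm $k\ne\hat k$ with at least $h_j$ plays is a challenger if and only if $\mu_k>\mu_{\hat k}$.

We claim that on $\mathcal G_{j-1}$, if epoch $j$ is regular with leader $\hat k$, then

$$Z_k^*\ge y_j+\sqrt{\ell_{j-1}}\qquad\text{for every }k\text{ with }\mu_k>\mu_{\hat k}. \tag{6}$$

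If epoch $j-1$ was cautious, its most played arm is optimal and there is nothing to prove. Otherwise that epoch was regular and had no challenger, so its leader was played in all but at most $Kh_{j-1}$ of its rounds. This leader is therefore $\hat k$, and it was played with some date $v>t_j/2$. At that moment a better arm $k$, not being a challenger, was under test. By (P2), its evidence was at least $z(v)\ge y_j+\sqrt{\ell_{j-1}}$. As $m_{j-1}\le\mu_k$, this proves (6).

**Exceptional epochs.** We bound the expected number of non-optimal plays in epoch $j$ in each situation other than a regular epoch with an optimal leader.

The complement of $\mathcal G_{j-2}\cap\mathcal G_{j-1}\cap\mathcal G_j$ contributes at most $6Kt_{j+1}\exp(-2\ell_{j-2}^{3/2})$. From now on we work on this intersection.

If epoch $j$ is cautious, then epoch $j-1$ was regular with a non-optimal leader. Hence $Z_{k^*}^*\ge\ell_{j-1}$ by (6). By Lemma 1(a), this case contributes at most $Kh_j/t_{j-1}$.

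If epoch $j$ is regular with a non-optimal leader, there are three kinds of non-optimal plays.

1. *Plays of arms under test.* There are at most $Kh_j$ of them, and $Z_{k^*}^*\ge\ell_j$ by (6). They contribute at most $Kh_j/t_j$.

2. *Plays of the leader.* A play with date $v$ implies $Z_{k^*}^*\ge\log v+\sqrt{\ell_{j-1}}$. For $v<w_j$ this follows from (6). For $v\ge w_j$ there is no challenger, so $k^*$ is under test and (P2) applies. These plays contribute at most
$$\sum_{v=t_j+1}^{t_{j+1}}\frac{e^{-\sqrt{\ell_{j-1}}}}v\le\ell_{j+1}e^{-\sqrt{\ell_{j-1}}}.$$

3. *Plays of a non-optimal challenger $l$.* At such a play $k^*$ is under test, since otherwise it would be a challenger with a larger empirical mean. By (P3) and (6),
$$Z_{k^*}^*\ge\ell_{j+1}-y_j\qquad\text{and}\qquad Z_l^*\ge y_j+\sqrt{\ell_{j-1}}.$$
The variables $Z_{k^*}^*$, $Z_l^*$ and $y_j$ are independent. So this event has probability at most $t_{j+1}^{-1}e^{-\sqrt{\ell_{j-1}}}$, and these plays contribute at most $Ke^{-\sqrt{\ell_{j-1}}}$.

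Since $\ell_{j+1}=O(\ell_{j-2})$ and $\ell_j\ge j\log2$, all these contributions are $O(j^{-2})$. Their sum over $j$ is finite.

**The remaining epochs.** Fix a non-optimal arm $k$ and $0<d<D_k$, and take $m_0$ and ξ from Lemma 1(b). On $\mathcal G_j$, a regular epoch with an optimal leader has no challenger, and $m_j\ge\mu^*-2\epsilon_j\ge m_0$.

Suppose that the $(s+1)$-th play of arm $k$ occurs in such an epoch, no later than round $n$. Then (P1) gives $sd-\xi<z(n)$. The number of these plays is thus at most $1+(z(n)+\xi)/d$. With (5), we conclude that

$$\mathbb E[T_k(n)]\le\frac{(\rho+o(1))\log n}{d}+O(1).$$

It remains to let $d\uparrow D_k$ and to apply Lemma 1(c). ∎

## B Proofs of the results of Section 3

### B.1 Two lemmas

Fix a policy refreshed on the schedule. Let $N_k(v)$ be its number of plays of arm $k$ in the first $v$ rounds on $\nu^0$. This is a function of the seed.

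Fix a refresh time $t=t_j$ and an integer $n$ with $t+2\le n\le t_{j+1}$. Put $S\triangleq\lfloor(n-t)/2\rfloor$.

For each arm $k$ and each of the finitely many laws $P$ used below, let the *tape* $(k,P)$ be an i.i.d. sequence of law $P$. The tapes are independent of each other and of the seed. For a problem ν, the *ν-run* is the run of the policy in which the rewards are those of $\nu^0$ up to time $t$, and are read afterwards from the tapes $(k,\nu_k)$. All these runs have the same $H_j$.

Let $B_i^{k,P}$ be the index of arm $k$ in epoch $j$, given this $H_j$ and the first $i$ entries of the tape $(k,P)$. For $s\geq 1$ define

$$M_s^{k,P}\triangleq\Big(\min_{0\le i<s}B_i^{k,P},\ -k\Big).$$

We write $M_s^{k,0}$ when $P=\nu_k^0$, and we compare these pairs in the lexicographic order $\succ$. The use of running minima to describe the order of the plays is familiar from the theory of Gittins indices [10]. The fact that this order carries over from one problem to another also underlies [4].

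**Lemma 3** *Let $k\ne l$. Suppose that at some moment of epoch $j$ in the ν-run, arm $k$ has been played at least $s$ times since $t$, and arm $l$ fewer than $r$ times. Then $M_s^{k,\nu_k}\succ M_r^{l,\nu_l}$.*

**Proof** Let $i<s$ attain the minimum in $M_s^{k,\nu_k}$. When arm $k$ received its $(i+1)$-th play of the epoch, arm $l$ had received some number $i'<r$ of plays. Hence $M_s^{k,\nu_k}\succ(B_{i'}^{l,\nu_l},-l)\succeq M_r^{l,\nu_l}$. ∎

Suppose that ν has a single optimal arm $k^*$. Let $A_\nu(r)$ be the event that at least $r$ of the rounds in $(t,n]$ go to non-optimal arms in the ν-run. For any $l\ne k^*$, Lemma 3 has two consequences:

$$\text{if }1\le r\le S\text{ and }A_\nu(r)\text{ fails, then }M_S^{k^*,\nu_{k^*}}\succ M_r^{l,\nu_l}; \tag{7}$$

$$\text{if }0\le s\le S/2\text{ and }M_S^{l,\nu_l}\succ M_{s+1}^{k^*,\nu_{k^*}},\text{ then }A_\nu(S/2)\text{ holds}. \tag{8}$$

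For (7), arm $k^*$ gets at least $S$ of the rounds in $(t,n]$ and arm $l$ fewer than $r$. For (8), arm $k^*$ gets at most $s$ of the first $S$ rounds of the epoch, since otherwise Lemma 3 would give the opposite order.

**Lemma 4** *Let $\pi_k$ be the mass that $\nu_k$ gives to the reward paid by arm $k$ in $\nu^0$, and let $\Pi_\nu\triangleq\prod_k\pi_k^{N_k(t)}$. For any $r>0$,*

$$\mathbb E\big[\Pi_\nu\,\mathbb I_{A_\nu(r)}\big]\le\frac{\mathbb E_\nu[n-T_{k^*}(n)]}r,$$

*where $\mathbb E_\nu$ refers to the policy run on ν from the first round.*

**Proof** Run the policy on ν and condition on the seed. With probability $\Pi_\nu$, the first $N_k(t)$ rewards of every arm $k$ are those of $\nu^0$. Given this event, the run has the law of the ν-run. The left-hand side is therefore at most $\mathbb P_\nu(n-T_{k^*}(n)\ge r)$, and Markov's inequality concludes. ∎

### B.2 Proof of Theorem 2

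On $\nu^0$ we have $D_k=\log2$ for $k<K$. Let $\rho_0$ be the upper limit of $\overline R_n/(C(\nu^0)\log n)$ on this problem. By consistency $\rho_0\ge1$, and we may assume $\rho_0<\infty$. It suffices to prove that $\rho_0\ge\rho$ whenever $\rho>1$ and $g=\Gamma(\rho)<\gamma$. Take $b$, $c$ and $V$ from Lemma 2.

Let $t=t_j$ tend to infinity along a subsequence on which $t_{j+1}\ge t^g$, and take $n=\lfloor t^g\rfloor$. For $k<K$ put

$$a_k(u)\triangleq\frac{N_k(\lfloor t^u\rfloor)}{\log_2t}.$$

By the definition of $\rho_0$, uniformly in $u\in[1,b]$,

$$\frac1{K-1}\sum_{k<K}\mathbb E\,a_k(u)\le(\rho_0+o(1))\,u. \tag{9}$$

Fix $0<\epsilon<1$. Let $P_1,P_2,P_3$ be Bernoulli laws with means $1/2<p_1<p_2<p_3$, where $1-p_3=2^{-1-\epsilon/(2g)}$. For $0\le q\le g$, $N\ge0$ and $i\in\{1,2,3\}$, this choice ensures that

$$N\le(q-\epsilon)\log_2t\quad\Longrightarrow\quad(1-p_i)^N\ge t^{-q+\epsilon/2}. \tag{10}$$

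Every problem below is obtained from $\nu^0$ by giving one of these laws to one or two of the first $K-1$ arms. By consistency, $\mathbb E_\nu[n-T_{k^*}(n)]\le t^{o(1)}$ on each of them.

**Step 1: exploration before the refresh.** Give arm $k$ the law $P_1$. Its first $N_k(t)$ rewards vanish with conditional probability $(1-p_1)^{N_k(t)}$. By (10) and Markov's inequality,

$$t^{-1+\epsilon/2}\,\mathbb P\big(a_k(1)\le1-\epsilon\big)\le\mathbb P_\nu\big(T_k(t)\le\log_2t\big)\le t^{-1+o(1)}.$$

Hence $a_k(1)>1-\epsilon$ with probability tending to one.

**Step 2: exploration after the refresh.** Fix distinct arms $k,l<K$ and $u\in(1,b]$. We show that the event

$$\mathcal E\triangleq\big\{a_k(1)\wedge a_l(1)\le u-\epsilon,\quad a_l(1)+a_k(u)\le g-\epsilon\big\}$$

has probability tending to zero. Put $r=\lfloor t^u/2\rfloor$, which is at most $S$ for large $t$, and $s=N_k(\lfloor t^u\rfloor)-N_k(t)$. Each of the next three comparisons holds outside an event of vanishing probability.

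(a) By (9), with probability tending to one, arm $K$ gets at least $r$ of the rounds in $(t,t^u]$ on $\nu^0$. Arm $k$ gets exactly $s$ of them. By Lemma 3,
$$M_r^{K,0}\succ M_{s+1}^{k,0}.$$

(b) Give an arm $i\in\{k,l\}$ a law $P\in\{P_1,P_2\}$. On $\{a_i(1)\le u-\epsilon\}$ we have $\Pi_\nu\ge t^{-u+\epsilon/2}$. By Lemma 4, the intersection of this event with $A_\nu(r)$ has probability at most $t^{-\epsilon/2+o(1)}$. So (7) gives
$$M_S^{i,P}\succ M_r^{K,0}\qquad\text{on }\{a_i(1)\le u-\epsilon\}.$$

(c) Give arm $k$ the law $P_1$ and arm $l$ the law $P_2$. On $\mathcal E$ we have $a_k(1)+a_l(1)\le g-\epsilon$, so $\Pi_\nu\ge t^{-g+\epsilon/2}$. By Lemma 4, $\mathbb P(\mathcal E\cap A_\nu(S))\to0$. So (7) gives
$$M_S^{l,P_2}\succ M_S^{k,P_1}\qquad\text{on }\mathcal E.$$

On $\mathcal E$, if $a_l(1)\le u-\epsilon$, we chain (b), with $i=l$ and $P=P_2$, and (a). Otherwise $a_k(1)\le u-\epsilon$, and we chain (c), then (b) with $i=k$ and $P=P_1$, then (a). Thus the event

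$$\mathcal E'\triangleq\mathcal E\cap\big\{M_S^{l,P_2}\succ M_{s+1}^{k,0}\big\}$$

satisfies $\mathbb P(\mathcal E\setminus\mathcal E')\to0$.

Now let ν give arm $l$ the law $P_2$ and arm $k$ the law $P_3$, so that $k$ is optimal. Let $\mathcal F$ be the event that the first $s$ entries of the tape $(k,P_3)$ vanish. On $\mathcal F$ we have $M_{s+1}^{k,P_3}=M_{s+1}^{k,0}$. On $\mathcal E$ we have $s\le g\log_2t\le S/2$. So (8) gives $\mathcal E'\cap\mathcal F\subset A_\nu(S/2)$.

The event $\mathcal E'$ depends only on the seed and the tape $(l,P_2)$. Given these, $\mathcal F$ has probability $(1-p_3)^s$. Lemma 4 and (10) therefore yield

$$t^{-g+o(1)}\ge\mathbb E\Big[\mathbb I_{\mathcal E'}\,(1-p_3)^{N_l(t)+N_k(t)+s}\Big]\ge t^{-g+\epsilon/2}\,\mathbb P(\mathcal E').$$

Hence $\mathbb P(\mathcal E')\to0$, and so $\mathbb P(\mathcal E)\to0$.

**Step 3: averaging over time.** Let $a(u)=(a_k(u)+a_l(u))/2$ and $x=\max\{1,a(1)\}+\epsilon$. We claim that for each fixed $u\in[1,b]$, with probability tending to one,

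$$a(u)\ge c(x,u)-2\epsilon. \tag{11}$$

If $u<x$, Step 1 gives $a(u)\ge a(1)\ge x-2\epsilon$. If $u\ge x$, then $u>1$ and $a_k(1)\wedge a_l(1)\le u-\epsilon$. Applying Step 2 to $(k,l)$ and to $(l,k)$ and averaging, we get $a(u)\ge g-\epsilon-a(1)\ge g-x$. This proves (11).

Moreover, $c(x,u)-a(u)\le g$ always holds. Take $V$ independent of the seed. By (11), dominated convergence and Lemma 2(b),

$$\mathbb E\,a(V)\ge\mathbb E\,c(x,V)-2\epsilon-o(1)\ge b-2\epsilon-o(1).$$

Averaging over the pairs $k\ne l$ and using (9) gives $\rho_0\,\mathbb EV\ge b-2\epsilon$. Since $\mathbb EV=b/\rho$ and ε is arbitrary, $\rho_0\ge\rho$. ∎

### B.3 Proof of Theorem 3

**Sufficiency.** We use a simpler form of the leader-clock policy, on the given schedule, in which every epoch $j\ge1$ is regular. The leader is the arm played most often in the first $t_j$ rounds, and the other arm is always under test. We take

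$$\epsilon_j=\sqrt{3\log(t_{j+1})/t_j},\qquad z(v)=\log v+\sqrt{\log v}.$$

By assumption, $\epsilon_j\to0$. The leader $\hat k$ has at least $t_j/2$ plays at time $t_j$. So by (3), the inequalities $\mu_{\hat k}-2\epsilon_j\le m_j\le\mu_{\hat k}$ fail with probability at most $4t_{j+1}^{-3}$. The epochs in which they fail contribute at most $\sum_j4t_{j+1}^{-2}<\infty$ to the regret.

In the other epochs, a non-optimal leader is played with date $v$ only if $Z_{k^*}^*\ge z(v)$. Each date is used at most once, so these plays contribute at most $\sum_ve^{-z(v)}<\infty$.

Finally, suppose that the leader is optimal and the other arm $k$ is not. As at the end of Section A.3, the late epochs of this kind contain at most $1+(z(n)+\xi)/d$ plays of arm $k$ up to round $n$, for any $0<d<D_k$. This proves asymptotic optimality.

**Necessity.** Suppose that $t_{j+1}\ge e^{\kappa t_j}$ along a subsequence, for some $\kappa>0$, and that the policy has $\overline R_n=O(\log n)$ on every problem. Let $t=t_j$ run along this subsequence and take $n=\lfloor e^{\kappa t}\rfloor$. The numerator in Lemma 4 is then $O(t)$.

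Let $Q$ put mass $e^{-\kappa/2}$ at $1/2$ and the rest at $1$. Choose Bernoulli laws $P$ and $P'$ whose means satisfy

$$1/2<p<\text{mean of }Q<p'<1 .$$

By Markov's inequality, there is a constant $C_0$ such that $\mathbb P(N_1(v)>C_0\log v)\le1/4$ for all $v\ge2$. Put

$$\alpha=C_0\log\frac1{1-p'},\qquad r=\lceil t^{\alpha+2}\rceil,\qquad s=N_1(2r)-N_1(t).$$

The event $\mathcal E=\{N_1(t)\le C_0\log t,\ N_1(2r)\le C_0\log(2r)\}$ has probability at least $1/2$. For large $t$ we have $2r\le S$, and the following comparisons hold on $\mathcal E$, outside an event of vanishing probability.

(a) On $\nu^0$, arm 2 gets at least $r$ of the rounds in $(t,2r]$. By Lemma 3, $M_r^{2,0}\succ M_{s+1}^{1,0}$.

(b) For $\nu=(P,\nu_2^0)$ we have $\Pi_\nu\ge t^{-\alpha}$ on $\mathcal E$. So $\mathbb P(\mathcal E\cap A_\nu(r))=O(t^{\alpha+1}/r)\to0$. By (7), $M_S^{1,P}\succ M_r^{2,0}$.

(c) For $\nu=(P,Q)$ we have $\Pi_\nu\ge t^{-\alpha}e^{-\kappa t/2}$ on $\mathcal E$. So $\mathbb P(\mathcal E\cap A_\nu(S))=O(t^{\alpha+1}e^{\kappa t/2}/S)\to0$. By (7), $M_S^{2,Q}\succ M_S^{1,P}$.

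Hence $\mathcal E'=\mathcal E\cap\{M_S^{2,Q}\succ M_{s+1}^{1,0}\}$ has probability at least $1/2-o(1)$.

Now take $\nu=(P',Q)$, in which arm 1 is optimal. If $\mathcal E'$ holds and the first $s$ entries of the tape $(1,P')$ vanish, then $A_\nu(S/2)$ holds by (8). This tape is independent of the seed and of the tape $(2,Q)$, so Lemma 4 gives

$$\frac{O(t)}S\ge\mathbb E\Big[\mathbb I_{\mathcal E'}\,(1-p')^{N_1(2r)}e^{-\kappa t/2}\Big]\ge(2r)^{-\alpha}e^{-\kappa t/2}\,\mathbb P(\mathcal E').$$

This is impossible for large $t$, because $S\sim e^{\kappa t}/2$ while $r$ is polynomial in $t$. ∎
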